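# The price of convexity in discovering predictive biomarkers: selection and prediction under an arbitrary convex penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex penalties for biomarker discovery are expected to give both the right variables and accurate predictions from a single fit. We ask whether any convex penalty can do so, even one tailored to the design. We consider the Gaussian linear model with a fixed design, $n$ patients, $d$ biomarkers, at most $s$ nonzero effects obeying the prognostic–predictive hierarchy, and a lower sparse eigenvalue $\kappa>0$. The penalty is fixed before the response is seen.

Every such design has a norm penalty that controls the familywise error, with no irrepresentable condition. Among convex penalties with this property, the smallest worst-case prediction error is determined, up to a factor of order $\sqrt{s\log d/\kappa}$, by the longest path of successive least-squares refits. If effect sizes are unrestricted and $d\ge 9n/\kappa^2$, this error is at least exponential in $\kappa^{3/2}s/\sqrt n$ for every design. For bounded signals on nearly orthogonal designs with $s=n^{\varepsilon}$ and $d=n/4$, we find its exact worst-case order. On some of these designs, every convex penalty with familywise error at most $1/8$ fails to be uniformly consistent for prediction. On other nearly orthogonal designs, a small false discovery rate $q$ costs every convex penalty a factor $e^{c/q}$ in prediction error.

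## 1 Introduction

A treatment that helps little on average may help some patients considerably, and subgroup analysis tries to recognize these patients from baseline measurements. In a regression model, the $j$th biomarker has a *prognostic* effect $\beta_j$, its main effect, and a *predictive* effect $\gamma_j$, its interaction with treatment. Ma et al. (2019) impose the hierarchy
$$\gamma_j\neq0\ \Longrightarrow\ \beta_j\ne0 \tag{1.1}$$
through a convex overlapped group penalty, in the tradition of Zhao et al. (2009), Bien et al. (2013) and Lim and Hastie (2015). They judge a fit by the accuracy of its selected set, its respect for (1.1), and its prediction error. Their theory gives a limit distribution for a fixed number of biomarkers.

Their study of head and neck cancer shows a tension between these criteria. The penalty selected 39 of 3,973 genes, but the coefficients were so small that the authors refitted them almost without penalty before forming subgroups. Would a better convex penalty have made the second fit unnecessary?

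For particular penalties the obstacle is well understood. The Lasso needs an irrepresentable condition to select consistently (Meinshausen and Bühlmann, 2006; Zhao and Yu, 2006; Zou, 2006). Similar conditions govern group, overlapped group and decomposable penalties (Bach, 2008; Jenatton et al., 2011; Lee et al., 2015). Leng et al. (2006) and Su et al. (2017) quantify the false discoveries of the Lasso. Each of these results fixes the penalty first, and so leaves open that another convex penalty would succeed on the same design. The usual remedies use a nonconvex penalty (Fan and Li, 2001; Loh and Wainwright, 2017), a second stage (Zou, 2006; Meinshausen, 2007), or a different loss (Jia and Rohe, 2015).

Lower bounds for whole classes of penalties concern estimation or prediction. Zhang et al. (2017) treat coordinate-separable penalties, while Celentano and Montanari (2022) and Tan et al. (2026) treat convex penalties under random designs. The work closest to ours in method is Bellec (2018), who bounds the error of a given seminorm penalty by a noise barrier and a large-signal bias. We show that, if false discoveries are to be avoided, such barriers accumulate along a path through many models.

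In this paper we optimize over all convex penalties, including nonseparable and design-dependent ones. For Gaussian responses and a positive sparse eigenvalue $\kappa$, we prove the following.

1. **The irrepresentable condition can always be removed.** Every design has an explicit norm that controls the familywise error. The best worst-case prediction error under such control is determined, within a factor of order $\sqrt{s\log d/\kappa}$, by a geometric constant of the design (Theorem 1).
2. **There is a square-root barrier.** If $d\ge9n/\kappa^2$ and effect sizes are unrestricted, that error is at least exponential in $\kappa^{3/2}s/\sqrt n$, whatever the design (Theorem 2). For seminorms, an exponential bound survives any data-driven choice of the penalty level (Theorem 3).
3. **Selection can destroy consistency.** For bounded signals, nearly orthogonal designs, $s=n^\varepsilon$ and $d=n/4$, we find the exact worst-case price. When effects near the detection threshold are allowed, it is within a constant factor of the error of the zero estimator (Theorem 4).
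4. **Controlling only the false discovery rate is also costly.** On suitable nearly orthogonal designs, a small rate $q$ inflates the error by $e^{c/q}$ (Theorem 5).

Section 2 introduces the norm and the two basic lemmas. Section 3 treats arbitrary designs and tuning. Section 4 treats nearly orthogonal trials, and Section 5 discusses the scope of the results.

## 2 Methodology

### 2.1 Notation

Let $y=\tau t+X\beta+W\gamma+\sigma g$ with $g\sim N(0,I_n)$. Here $t\in\{-1,1\}^n$ is the treatment vector, $X$ has columns $x_1,\dots,x_d$, and $W$ has the elementwise products $w_j=x_j\times t$ as columns.

The treatment effect is not penalized, so it can be profiled out. Let $Z=(z_1,\dots,z_p)$, $p=2d$, consist of the columns of $(X,W)$ projected orthogonally to $t$ and scaled to unit length. Let $\theta$ be $(\beta,\gamma)$ on the same scale. The mean of $y$ is $Z\theta$ plus a multiple of $t$. That multiple does not affect the profiled criterion, and we take
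$$y=Z\theta+\sigma g .$$
We write $|\cdot|$ for the Euclidean norm. On this scale an effect of ordinary size is of order $\sqrt n$, and the root mean squared prediction error is $|Z(\hat\theta-\theta)|/\sqrt n$.

A *model* is a set $S$ of at most $s$ coordinates that obeys (1.1). The empty set is a model. Throughout, $s\ge1$ and $\kappa\in(0,1]$ satisfies
$$|Z\theta|^2\ge\kappa|\theta|^2\quad\text{whenever }\|\theta\|_0\le2s. \tag{2.1}$$
Let $C_S$ be the span of the columns in $S$, let $P_S$ be the orthogonal projection on $C_S$, and put $P_S^\perp=I-P_S$. The *refit* $\Pi_S\theta$ is the vector supported in $S$ with $Z\Pi_S\theta=P_SZ\theta$.

For $b\ge0$, let $\Theta(s,b)$ contain the vectors whose support is a model and whose nonzero entries have modulus at least $b$. Let $\Theta(s,b,B)$ be its subset on which $|Z\theta|\le B$.

Let $\xi$ be standard normal with distribution function $\Phi$. For $\alpha\in(0,1/2)$ put
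$$\zeta_\alpha=\Phi^{-1}(1-\alpha),\qquad \lambda=\sigma\sqrt{2\log(2p/\alpha)} .$$
Suppose the true support is $S$, and let $\theta^{\rm LS}$ be the least-squares estimator on $S$. By a union bound, the event
$$\mathcal E=\Big\{\max_{j\notin S}|z_j'P_S^\perp y|<\lambda,\quad \max_{j\in S}|\theta^{\rm LS}_j-\theta_j|<\lambda/\sqrt\kappa\Big\}$$
has probability at least $1-\alpha$.

We also use the Gaussian isoperimetric inequality (Borell, 1975). If $f$ is $\ell$-Lipschitz and $\Pr\{f(g)\le c\}\ge\Phi(\zeta)$, then $\Pr\{f(g)\le c+\ell u\}\ge\Phi(\zeta+u)$ for $u\ge0$. Hence
$$Ef(g)\le c+\ell\,E(\xi-\zeta)_+ . \tag{2.2}$$
For $\zeta=0$ the right side is at most $c+0.4\ell$.

### 2.2 Penalized regression models

A *convex estimator* is a measurable choice
$$\hat\theta(y)\in\operatorname*{arg\,min}_\theta\ \tfrac12|y-Z\theta|^2+\Omega(\theta), \tag{2.3}$$
where $\Omega:\mathbb R^p\to(-\infty,\infty]$ is convex and the minimum is finite and attained for every $y$. The penalty may depend on $Z,\sigma,s,b,B$ and $\alpha$, but not on $y$. This covers the penalty of Ma et al. and all its competitors in their study, at any fixed tuning parameters.

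Let $V$ count the coordinates with $\hat\theta_j\ne0=\theta_j$, and put $\operatorname{err}(\theta)=E_\theta|Z(\hat\theta-\theta)|$. Our object of study is
$$R_\alpha(\Theta)=\inf\Big\{\sup_{\theta\in\Theta}\operatorname{err}(\theta):\ \hat\theta\text{ is convex and }\sup_{\theta\in\Theta}\Pr\nolimits_\theta(V\ge1)\le\alpha\Big\}.$$

Let $H(y)=Z\hat\theta(y)$, and let $M(y)$ be the minimum in (2.3). It is standard (Moreau, 1965) that $M$ is convex, that $\nabla M(y)=y-H(y)$, and that $H$ and $\nabla M$ are 1-Lipschitz. Therefore
$$G(\mu)=EM(\mu+\sigma g)$$
is convex, with 1-Lipschitz gradient $\mu-EH(\mu+\sigma g)$. For $\mu=Z\theta$ this gives
$$|\nabla G(\mu)|\le\operatorname{err}(\theta),\qquad G(\mu)-G(0)\le|\mu|\operatorname{err}(\theta). \tag{2.4}$$

### 2.3 The refitting norm

Given $\theta_0\in\mathbb R^p$ and models $S_1,\dots,S_N$, put $\theta_i=\Pi_{S_i}\theta_{i-1}$. The *refitting norm* is the largest coefficient mass that such refits can delete:
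$$\Omega_*(\theta_0)=\sup_{N,\,S_1,\dots,S_N}\ \sum_{i=1}^N\|(\theta_{i-1})_{S_i^c}\|_1 . \tag{2.5}$$

If $\theta_0$ is itself supported in a model $S_0$, we call the sequence $\mu_i=Z\theta_i$ a *refitting path*. Thus $\mu_i=P_{S_i}\mu_{i-1}$. Its length is $\sum_i|\mu_{i-1}-\mu_i|$. Let $\Lambda$ be the supremum of the lengths of refitting paths with $|\mu_0|=1$.

**Lemma 1.** *We have $1\le\Lambda\le(5/\sqrt\kappa)^{3s}$. The function $\Omega_*$ is a norm, and for every model $S$,*
$$\Omega_*(\theta)\ge\Omega_*(\Pi_S\theta)+\|\theta_{S^c}\|_1\quad\text{for all }\theta, \tag{2.6}$$
$$\Omega_*(\theta)\le\sqrt{s/\kappa}\,\Lambda\,|Z\theta|\quad\text{for }\theta\text{ supported in }S. \tag{2.7}$$

*Proof.* Refitting on the empty model gives $\Lambda\ge1$.

Put $\omega=\sqrt\kappa/4$ and $K=1+1/\omega$, so that $5\le K\le5/\sqrt\kappa$. We show by induction on $s$ that every path has length at most $K^{3s}|\mu_0|$. In the induction we allow all sets of size at most $s$, and all designs that satisfy (2.1) and have column norms at most one. The case $s=0$ is trivial. We may assume that the last set of the path is empty.

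Let $\mu=Z\theta\ne0$ be a point of the path. Let $a_1\ge a_2\ge\cdots$ be the nonzero values $|\theta_k|$, and put $T_j=\sum_{i>j}a_i$. Take the first $j\ge1$ with $T_j\le\omega a_j$. Then $T_{i-1}\le KT_i$ for $1\le i<j$, and $T_{j-1}\le Ka_j$. If $A$ indexes the $j$ largest coefficients, it follows that
$$|\mu|\le K^ja_j,\qquad |P_A^\perp\mu|\le\omega a_j .$$

Follow the path from $\mu$ for as long as its sets contain $A$. The component in $C_A$ stays constant. The orthogonal component is a path of sparsity $s-j$ for the columns $P_A^\perp z_k$, $k\notin A$, which satisfy (2.1) with $s-j$ in place of $s$. These steps therefore have total length at most $K^{3(s-j)}\omega a_j$.

During these steps the path stays within $2\omega a_j$ of $\mu$. By (2.1), the coefficients in $A$ keep modulus at least $a_j/2$. The next step deletes one of them, so its length is $\ell\ge\sqrt\kappa\,a_j/2=2\omega a_j$.

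The segment ending with this step has length at most $1.5K^{3(s-j)}\ell$. By Pythagoras, it lowers the norm by at least $\ell^2/(2|\mu|)\ge\ell K^{-j-1}$. The ratio of these two quantities is at most $1.5K^{3s-2j+1}\le K^{3s}$. Summing over consecutive segments completes the induction.

On a refitting path, the $i$th term in (2.5) is at most $\sqrt s\,|\theta_{i-1}-\theta_i|\le\sqrt{s/\kappa}\,|\mu_{i-1}-\mu_i|$. This proves (2.7). Separating the first refit gives
$$\Omega_*(\theta)=\max_S\{\|\theta_{S^c}\|_1+\Omega_*(\Pi_S\theta)\},$$
which proves (2.6) and finiteness. Finally, $\Omega_*$ is a supremum of seminorms and dominates $\|\cdot\|_1$. ∎

**Remark 1.** Under the uniform irrepresentable condition $\|(Z_S'Z_S)^{-1}Z_S'z_j\|_1\le1-\nu$ for all models $S$ and $j\notin S$, telescoping gives $\|\theta\|_1\le\Omega_*(\theta)\le\|\theta\|_1/\nu$. For orthonormal columns, $\Omega_*$ is exactly the Lasso penalty. The idea of building a norm from trajectory lengths comes from the theory of paracontracting matrices (Vladimirov et al., 2000). Finiteness of such lengths for products of projections is also known (Güntürk and Thao, 2019).

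### 2.4 The cost of excluding a variable

The next lemma says that $G$ must rise in every direction that the fit usually excludes.

**Lemma 2.** *Consider a convex estimator. Let $U$ be a subspace orthogonal to $\mu$, and put $\pi=\Pr\{H(\mu+\sigma g)\perp U\}$.*

*(a) If $\pi\ge\Phi(\zeta)$ with $\zeta>0$, then for every $h\in U$,*
$$G(\mu+h)-G(\mu)\ge\zeta\sigma|h|-\sigma^2(1+\zeta^2)/2 .$$
*In particular, $G(\mu+h)\ge G(\mu)$ if $\pi\ge3/4$ and $|h|\ge2\sigma$.*

*(b) Suppose $\pi\ge3/4$, and let $u_1,\dots,u_m\in U$ be orthonormal with $m\ge200$. Then for some $i$ and all $T\ge\sigma\sqrt{2\log m}$,*
$$G(\mu+Tu_i)-G(\mu)\ge\tfrac14\sigma T\sqrt{(\log m)/2}.$$

*Proof.* By scaling, take $\sigma=1$. Let $\mathcal A=\{y:H(y)\perp U\}$. For a unit vector $u\in U$,
$$\frac{d}{d\rho}G(\mu+\rho u)=\rho-E\langle u,H(\mu+\rho u+g)\rangle .$$
The function inside the expectation is 1-Lipschitz in $g$ and vanishes when $\mu+\rho u+g\in\mathcal A$.

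(a) For $\rho\ge0$, the Neyman–Pearson lemma gives $\Pr(\mu+\rho u+g\in\mathcal A)\ge\Phi(\zeta-\rho)$. By (2.2), the derivative is at least
$$\rho-E(\xi-\zeta+\rho)_+=\zeta-E(\zeta-\xi-\rho)_+ .$$
The last expectation integrates over $\rho\ge0$ to $E(\zeta-\xi)_+^2/2\le(1+\zeta^2)/2$. For the particular case take $\zeta=2/3$.

(b) Put $\rho=\sqrt{(\log m)/2}\ge1.6$. The uniform mixture of the laws $N(\mu+\rho u_i,I)$ has chi-squared divergence $(e^{\rho^2}-1)/m\le m^{-1/2}$ from $N(\mu,I)$. Their total variation distance is thus at most $1/4$, so some $i$ has $\Pr(\mu+\rho u_i+g\in\mathcal A)\ge1/2$.

By (2.2), the derivative along $u_i$ is at least $-0.4$ at zero and at least $\rho-0.4$ at $\rho$. For $T\ge2\rho$, convexity gives an increase of at least $(T-\rho)\rho-0.4T\ge T\rho/4$. ∎

## 3 Properties for an arbitrary design

### 3.1 Selection without an irrepresentable condition

**Theorem 1.** *Assume (2.1). For every $b\ge0$ and $\alpha\in(0,1/2)$,*
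$$\zeta_\alpha\,\sigma\Lambda\ \le\ R_\alpha(\Theta(s,b))\ \le\ 2\lambda\sqrt{s/\kappa}\;\Lambda .$$
*The upper bound is achieved by the penalty $\lambda\Omega_*$. If $b\ge2\lambda\sqrt s\,\Lambda/\kappa$, this penalty selects exactly the true model with probability at least $1-\alpha$.*

*Proof.* **Upper bound.** Let $S$ be the true support. For any $\vartheta\in\mathbb R^p$,
$$\tfrac12|y-Z\vartheta|^2-\tfrac12|y-Z\Pi_S\vartheta|^2=\tfrac12|P_S^\perp Z\vartheta|^2-\langle P_S^\perp y,Z\vartheta\rangle .$$
On $\mathcal E$, this exceeds $-\lambda\|\vartheta_{S^c}\|_1$ whenever $\vartheta_{S^c}\ne0$. By (2.6), refitting such a vector on $S$ strictly lowers the criterion. Hence every minimizer is supported in $S$.

On that support, (2.7) makes the penalty a Lipschitz function of the fit. So on $\mathcal E$,
$$|H(y)-P_Sy|\le\lambda\sqrt{s/\kappa}\,\Lambda .$$
By (2.1), on $\mathcal E$ we then have $\|\hat\theta-\theta\|_\infty<\lambda\sqrt s\,\Lambda/\kappa+\lambda/\sqrt\kappa$, which proves the last assertion.

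The function $|H(y)-P_Sy|$ is 2-Lipschitz. By (2.2),
$$\operatorname{err}(\theta)\le\lambda\sqrt{s/\kappa}\,\Lambda+\sigma+\sigma\sqrt s .$$
The upper bound follows because $\lambda\ge2\sigma$ and $\Lambda\ge1$.

**Lower bound.** Take a convex estimator with familywise error at most $\alpha$ and maximal error $R<\infty$ on $\Theta(s,b)$. Fix a refitting path $\mu_0,\dots,\mu_N$. We may assume that its last model is empty.

As $T\to\infty$, choose signals in $\Theta(s,b)$ with support exactly $S_i$ and mean $\mu_i^T=T\mu_i+O(1)$. This requires changing each coefficient of $T\theta_i$ by at most $b+1$. Apply Lemma 2(a) at $\mu_i^T$, with $U=C_{S_i}^\perp$ and $h=T(\mu_{i-1}-\mu_i)$.

By (2.4) and the Lipschitz property, $\nabla G$ is bounded, uniformly in $T$, within any fixed distance of the points $\mu_i^T$. Therefore
$$G(\mu_{i-1}^T)-G(\mu_i^T)\ge\zeta_\alpha\sigma T|\mu_{i-1}-\mu_i|-O(1).$$
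The left sides sum to $G(\mu_0^T)-G(0)\le R|\mu_0^T|$. Divide by $T$, let $T\to\infty$, and take the supremum over paths. ∎

**Remark 2.** Suppose, as in the asymptotics of Ma et al., that $d$ and the unscaled effects are fixed and the scaled Gram matrix has a nonsingular limit. Then $\Lambda$ stays bounded by Lemma 1. With $\alpha=1/n$, the refitting norm is selection consistent and has root mean squared error $O(\sqrt{\log n/n})$. So in fixed dimension the irrepresentable condition is not a consequence of convexity.

### 3.2 More biomarkers than patients

**Theorem 2.** *Assume (2.1) and $d\ge9n/\kappa^2$. Put*
$$m=\lceil7\kappa^{-3/2}\sqrt n\,\rceil,\qquad L=\lfloor s/m\rfloor .$$
*Some refitting path from a single prognostic column to zero has length at least $2^L$. Consequently, for every $b\ge0$ and $\alpha\in(0,1/2)$,*
$$R_\alpha(\Theta(s,b))\ge\zeta_\alpha\,\sigma\,2^L .$$

*Proof.* We use only prognostic coordinates, so every set of size at most $s$ is a model.

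**Step 1: columns of small leverage.** Start with a set $J$ of $N=\lceil9n/\kappa^2\rceil$ prognostic columns, and write $\Gamma_J=I+\sum_{k\in J}z_kz_k'$. While some $j\in J$ has $z_j'\Gamma_J^{-1}z_j>\kappa/3$, delete it. Each deletion lowers $\log\det\Gamma_J$ by more than $\kappa/3$. This quantity is nonnegative, and initially it is at most
$$n\log(1+N/n)\le\sqrt{nN}\le N\kappa/3 .$$
So the procedure stops at a nonempty $J$.

**Step 2: a correlated column is always available.** Let $A\subset J$ with $|A|\le s$, let $j\in J\setminus A$, and put $v=P_A^\perp z_j$. Then $\kappa\le|v|^2=\langle v,z_j\rangle\le1$. By Cauchy–Schwarz, $|v|^4\le(\kappa/3)\,v'\Gamma_Jv$. Hence
$$\sum_{k\in J}\langle v,z_k\rangle^2\ge2|v|^2 .$$
The terms with $k\in A$ vanish, and the term $k=j$ is at most $|v|^2$. Thus some $k\in J\setminus(A\cup\{j\})$ satisfies
$$|\langle P_A^\perp z_j,z_k\rangle|\ge\sqrt{\kappa/N}\ge2/m. \tag{3.1}$$

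**Step 3: doubling the length.** We prove the following by induction on $l$. Let $A\subset J$ with $|A|+lm\le s$, let $j\in J\setminus A$, let $\mu\in C_A$, and let $h$ be a multiple of $P_A^\perp z_j$. Then some sequence of projections on models takes $\mu+h$ to $\mu$ and has length at least $2^l|h|$.

For $l=0$, project on $C_A$. For $l\ge1$, put $A_0=A$. For $i=1,\dots,m$, choose $k_i$ by applying (3.1) to $A_{i-1}$ and $j$, and put $A_i=A_{i-1}\cup\{k_i\}$. Let $\mu_i=P_{A_i}(\mu+h)$, so that $\mu_0=\mu$. The difference $\mu_i-\mu_{i-1}$ is a multiple of $P_{A_{i-1}}^\perp z_{k_i}$, and
$$|\mu_i-\mu_{i-1}|=\frac{|h|\,|\langle P_{A_{i-1}}^\perp z_j,z_{k_i}\rangle|}{|P_A^\perp z_j|\,|P_{A_{i-1}}^\perp z_{k_i}|}\ge\frac{2|h|}{m}.$$

First project $\mu+h$ to $\mu_m$. Then pass from $\mu_i$ to $\mu_{i-1}$ for $i=m,\dots,1$, using the induction hypothesis for $A_{i-1}$ and $k_i$. The total length is at least $m\cdot2^{l-1}\cdot2|h|/m=2^l|h|$.

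Now take $A=\emptyset$, $h=z_j$ and $l=L$, and apply Theorem 1. ∎

**Remark 3.** The exponential growth is due to convexity. With probability $1-\alpha$, best subset regression of size $s$ has coefficient error at most $\rho=C\sigma\sqrt{s\log(p/\alpha)/\kappa}$. Deleting its coefficients of modulus at most $\rho$ controls the familywise error, and the prediction error is $O(s\rho)$.

**Remark 4.** The location of the barrier is sharp up to logarithms. Take a balanced trial with independent standard normal biomarkers, and let $d\ge36n$ be polynomial in $n$. With high probability, Remark 1 applies with $\nu=1/2$ when $s\le c\sqrt{n/\log n}$. The proof of Theorem 1 then gives $R_\alpha=O(\sigma\sqrt{s\log n})$ for fixed $\alpha$. On the other hand, (2.1) holds with $\kappa=1/2$ for $s\le cn/\log n$. In this range $R_\alpha/\sigma$ exceeds every power of $n$ once $s/(\sqrt n\log n)\to\infty$.

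### 3.3 Tuning the penalty parameter

In practice the penalty level is chosen from the data. For seminorms, no such rule removes the barrier.

**Theorem 3.** *Under the conditions of Theorem 2, let $\Omega$ be a seminorm and $\hat\lambda(y)\ge0$ any measurable function. Let $\hat\theta$ minimize $\frac12|y-Z\theta|^2+\hat\lambda(y)\Omega(\theta)$. If its familywise error on $\Theta(s,b)$ is at most $1/8$, then*
$$\sup_{\Theta(s,b)}\operatorname{err}(\theta)\ge\sigma\big(2^{L/2}/40-1\big).$$

*Proof.* Take $\sigma=1$, and suppose $R=1+\sup\operatorname{err}$ is finite. On the column space of $Z$ put $\Psi(\mu)=\inf\{\Omega(\theta):Z\theta=\mu\}$. By the optimality conditions, the residual $e=y-Z\hat\theta$ satisfies
$$\langle e,\mu\rangle\le\hat\lambda\Psi(\mu)\ \text{ for all }\mu,\qquad \langle e,Z\hat\theta\rangle=\hat\lambda\Psi(Z\hat\theta). \tag{3.2}$$

Fix a model $S$, a point $\mu\in C_S$, and a unit vector $u\perp C_S$ in the column space. As before, take a signal in $\Theta(s,b)$ with support $S$ and mean $\mu^T=T\mu+O(1)$. The event $\langle g,u\rangle\ge1/4$ has probability above $0.4$. The four events
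$$V=0,\qquad |Z\hat\theta-\mu^T|\le8R,\qquad \langle g,\mu\rangle\le2|\mu|,\qquad |g|\le4\sqrt n$$
have total failure probability below $0.35$. For each $T$, choose an outcome in all five events. Then $e$ is bounded uniformly in $T$, and
$$\langle e,u\rangle\ge1/4,\qquad \langle e,\mu\rangle\le10R|\mu| .$$

Taking $S=\emptyset$ in these inequalities and using (3.2) shows that $\Psi$ is a norm.

Now let $\mu\ne0$. Since $Z\hat\theta/T\to\mu$, (3.2) shows that $\hat\lambda$ is bounded above and away from zero. Along a subsequence, $(e,\hat\lambda)$ converges to some $(e_0,\lambda_0)$ with
$$\lambda_0\Psi(\mu)=\langle e_0,\mu\rangle\le10R|\mu| .$$
Apply the first part of (3.2) to $\mu+h$, where $h$ is a positive multiple of $u$. In the limit,
$$\Psi(\mu+h)\ge\Psi(\mu)+\frac{\Psi(\mu)}{|\mu|}\cdot\frac{|h|}{40R}. \tag{3.3}$$

Let $z_j$ be the starting column in Theorem 2. With $S=\{j\}$, (3.3) and continuity give $\Psi(v)\ge\Psi(z_j)|v|/(40R)$ for every $v$ in the column space. Combining this with (3.3), every refitting step of length $\ell$ lowers $\Psi$ by at least $\Psi(z_j)\ell/(40R)^2$. Summing along the path of Theorem 2 gives $(40R)^2\ge2^L$. ∎

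## 4 Asymptotic properties for nearly orthogonal trials

The lower bounds of Section 3 use arbitrarily large effects. We now show that the conflict persists for bounded signals, fewer parameters than patients, and a condition number close to one.

### 4.1 A scenario with weakly correlated biomarkers

Fix $\delta\in(0,1/2]$ and integers $m\ge200$ and $L,r\ge1$. Index the biomarkers by the nodes of $r$ disjoint complete trees of depth $L$, in which each internal node has $2m$ children. Isolated biomarkers may be added. Let $\Sigma$ have unit diagonal, the entry
$$a=\delta/\sqrt{8m}$$
for each parent–child pair, and zeros elsewhere. The parent-to-child incidence matrix has norm $\sqrt{2m}$, so the spectrum of $\Sigma$ lies in $[1-\delta,1+\delta]$.

For even $n\ge2d+2$, give two equal treatment arms the same centered biomarker matrix $X_0$, with $X_0'X_0=\Sigma/2$. Then $Z=(X,W)$ and $Z'Z=\operatorname{diag}(\Sigma,\Sigma)$.

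**Lemma 3.** *In this scenario, let $b\ge\sigma\sqrt{\log m}$, $s\ge2rmL$ and $B\ge\sqrt{2r}\,b\,a^{-L}$. If a convex estimator satisfies $E_\theta\min(V,r)\le r/8$ on $\Theta(s,b,B)$, then*
$$\sup_{\Theta(s,b,B)}\operatorname{err}(\theta)\ge\frac{\sigma}{12}\sqrt{r\log m}\,\Big(\frac{\delta^2m}{8}\Big)^{L/2}.$$

*Proof.* We run refitting paths backwards, one in each tree. Put $c_l=b\,a^{l-L}$ and $f_v=x_v+w_v$. A set $Q$ of active nodes represents the signal with $\beta_v=\gamma_v=c_l$ at each $v\in Q$ of depth $l$, and zero elsewhere. Write $\mu_Q$ for its mean.

**The moves.** To *build* a leaf, add it to $Q$. To build an internal node $v$, build $m$ of its children one after another, and then *merge* them by replacing them with $v$. We start from $Q=\emptyset$ and aim to build each root. Building a root takes $m^L$ leaf additions, and its tree never has more than $mL$ active nodes.

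Adding a leaf $v$ changes the mean by $bf_v$. This is orthogonal to all active columns, because the parent of $v$ is inactive. Merging the children $v_1,\dots,v_m$ of a node $v$ of depth $l$ changes the mean by
$$h=c_l\Big(f_v-a\sum_{k=1}^mf_{v_k}\Big),\qquad |h|^2=2c_l^2(1-ma^2)\ge4\sigma^2 .$$
The inner product of $h$ with $x_{v_k}$ or $w_{v_k}$ is $c_l(a-a)=0$. No other active node is adjacent to $v$ or to any $v_k$. So $h$ is also orthogonal to all active columns.

By Pythagoras, the norm of each tree's contribution increases with every move, up to $\sqrt2\,c_0$ when the root is built. Hence every state has $|\mu_Q|\le\sqrt{2r}\,b\,a^{-L}$ and belongs to $\Theta(s,b,B)$.

**The schedule.** At a given state, call a tree *blocked* if the probability of a false discovery among its coefficients exceeds $1/4$. The number of trees containing a false discovery is at most $\min(V,r)$. So fewer than $r/2$ trees are blocked at any state.

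As long as some unfinished tree is unblocked, make its next move. Let $U$ be the part of that tree's column space orthogonal to its active columns. Different trees are orthogonal, so $U\perp\mu_Q$, and $H(y)\perp U$ with probability at least $3/4$.

By Lemma 2(a), a merge does not decrease $G$. For a leaf addition, at least $m$ leaves of the current parent are unused, and their vectors $f_v/\sqrt2$ are orthonormal in $U$. By Lemma 2(b) with $T=\sqrt2\,b$, we can choose a leaf that increases $G$ by at least $\sigma b\sqrt{\log m}/4$.

The procedure stops only when every unfinished tree is blocked, so more than $r/2$ roots have then been built. At the final state,
$$G(\mu_Q)-G(0)\ge\frac r8\,m^L\sigma b\sqrt{\log m}.$$
By (2.4), the error there is at least $\sigma\sqrt{r\log m}\,(ma)^L/(8\sqrt2)$. Finally, $(ma)^2=\delta^2m/8$. ∎

**Remark 5.** The same bound holds if $V$ counts only false *predictive* discoveries, provided the minimum size $b$ is imposed only on predictive effects and $b\ge\sigma\sqrt{2\log m}$. Take $\beta=\eta\gamma$ and let $\eta\to0$. The hypothesis passes to $\beta=0$ by continuity of Gaussian probabilities in the mean. Since $X'W=0$, the proof then applies with $f_v=w_v$ and with $U$ inside the column space of $W$.

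### 4.2 Accuracy against predictability

We first give a matching penalty for any design. Convex envelopes of a quadratic plus a cardinality term also underlie relaxations of best subset regression (Pilanci et al., 2015). Here the quadratic is $|Z\theta|^2$.

**Lemma 4.** *Assume (2.1) and $b\ge4\lambda/\kappa$. Some convex estimator selects exactly the true model with probability at least $1-\alpha$ at every $\theta\in\Theta(s,b)$, and satisfies*
$$\operatorname{err}(\theta)\le2\sigma\sqrt s+\frac{4\lambda}{\kappa b}\,|Z\theta| .$$

*Proof.* Put $\eta=4\lambda/(\kappa b)\le1$. Define
$$F(\vartheta)=\tfrac12|Z\vartheta|^2+\frac{\kappa b^2}{32}\|\vartheta\|_0\quad\text{if }\|\vartheta\|_0\le s,$$
and $F=\infty$ otherwise. Let $\bar F$ be the greatest convex function below $F$. It is finite, and it is coercive by (2.1). We use $\Omega=\eta\bar F$.

Let $S$ be the true support, and work on $\mathcal E$. Put $\theta^\circ=\theta^{\rm LS}/(1+\eta)$ and $u=P_S^\perp y/\eta$. Then $|\theta_j^\circ|\ge3b/8$ for $j\in S$, and $|z_j'u|<\kappa b/4$ for $j\notin S$. Moreover, $y-Z\theta^\circ=\eta v$ with $v=Z\theta^\circ+u$.

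For $\vartheta$ with support $T$ of size at most $s$,
$$F(\vartheta)-F(\theta^\circ)-\langle v,Z(\vartheta-\theta^\circ)\rangle=\tfrac12|Z(\vartheta-\theta^\circ)|^2-\langle u,Z\vartheta\rangle+\frac{\kappa b^2}{32}(|T|-|S|).$$
By (2.1), the right side is at least
$$\sum_{j\in T\setminus S}\Big(\frac\kappa2\vartheta_j^2+\frac{\kappa b^2}{32}-|z_j'u||\vartheta_j|\Big)+\frac\kappa2\sum_{j\in S\setminus T}\Big((\theta^\circ_j)^2-\frac{b^2}{16}\Big)+\frac\kappa2\sum_{j\in S\cap T}(\vartheta_j-\theta_j^\circ)^2 .$$
Since $\kappa\vartheta_j^2/2+\kappa b^2/32\ge\kappa b|\vartheta_j|/4$, there is $c>0$, depending on $y$, such that for all $\vartheta$,
$$F(\vartheta)\ge F(\theta^\circ)+\langle v,Z(\vartheta-\theta^\circ)\rangle+c\big(\|\vartheta_{S^c}\|_1+|\vartheta_S-\theta^\circ_S|^2\big).$$

The right side is convex, so it also lies below $\bar F$, with equality at $\theta^\circ$. The squared loss has gradient $-\eta Z'v$ at $\theta^\circ$. Hence $\theta^\circ$ is the unique solution of (2.3), and its support is $S$.

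The 2-Lipschitz function $|H(y)-P_Sy/(1+\eta)|$ vanishes on $\mathcal E$, so its mean is at most $\sigma$ by (2.2). Also $E|P_Sy/(1+\eta)-Z\theta|\le\sigma\sqrt s+\eta|Z\theta|$. ∎

**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$, $\delta\in(0,1/2]$ and $\alpha\in(0,1/8]$. Let $n$ be even and sufficiently large, and let*
$$d=\lfloor n/4\rfloor,\qquad s=\lceil n^\varepsilon\rceil,\qquad B=\sigma\sqrt n,\qquad 12\sigma\sqrt{\log n}\le b\le\sigma n^{1/2-\varepsilon}.$$
*Then*
$$c\,\sigma\sqrt{\log n}\,\frac Bb\ \le\ \sup_ZR_\alpha(\Theta(s,b,B))\ \le\ C\,\sigma\sqrt{\log n}\,\frac Bb .$$
*The supremum is over trial designs for which the spectrum of $Z'Z$ lies in $[1-\delta,1+\delta]$. The constant $C$ is absolute, and $c>0$ depends only on $\varepsilon$ and $\delta$.*

*Proof.* For the upper bound, use Lemma 4 with $\kappa=1/2$. For large $n$ we have $\lambda\le1.5\sigma\sqrt{\log n}$ and $\sqrt s\le B/b$.

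For the lower bound, use Lemma 3 with
$$r=1,\qquad L=\lceil2/\varepsilon\rceil,\qquad m=\Big\lfloor\frac{\delta^2}8\Big(\frac{B^2}{2b^2}\Big)^{1/L}\Big\rfloor .$$
Then $\sqrt2\,b\,a^{-L}\le B$. Since $n^\varepsilon\le B/b\le\sqrt n$, we have $m\le n^{\varepsilon/2}$, and $\log m$ is of order $\log n$. So for large $n$ we have $m\ge200$, $2mL\le s$ and $b\ge\sigma\sqrt{\log m}$.

The tree has at most $2(2m)^L\le(B/b)^2\le d$ nodes, and we add isolated biomarkers to reach $d$. Finally, $(\delta^2m/8)^{L/2}$ is at least a constant multiple of $B/b$. ∎

**Remark 6.** At $b=12\sigma\sqrt{\log n}$, the lower bound is a constant multiple of $\sigma\sqrt n$. On this design, every convex estimator with familywise error at most $1/8$ therefore has worst-case root mean squared prediction error bounded away from zero. Yet the problem itself is easy. Ordinary least squares thresholded at $b/2$ recovers the model with probability tending to one, and its root mean squared error is $O(\sigma\sqrt{s/n})$.

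### 4.3 False discovery rate and the $F_1$ score

Let $\mathrm{FDP}=V/\max(\|\hat\theta\|_0,1)$. Its expectation is the false discovery rate. The $F_1$ score of the selected set is at most $1-\mathrm{FDP}/2$, so an expected score of $1-q/2$ requires a false discovery rate of at most $q$.

**Theorem 5.** *For each $\delta\in(0,1/2]$ there are $c,q_0>0$ with the following property. For every $q\in(0,q_0]$ there are trial designs, with arbitrarily large $s$ and with the spectrum of $Z'Z$ in $[1-\delta,1+\delta]$, on which every convex estimator with false discovery rate at most $q$ on $\Theta(s,b)$ satisfies*
$$\sup_{\Theta(s,b)}\operatorname{err}(\theta)\ge e^{c/q}\,\sigma\sqrt{s\log(ep/s)} .$$
*Here $b\ge0$ is arbitrary.*

*Proof.* Use the scenario of Section 4.1 with any $r\ge1$, no isolated biomarkers, and
$$m=\lceil50/\delta^2\rceil,\qquad L=\lfloor1/(32mq)\rfloor,\qquad s=2rmL .$$
Increasing $b$ only shrinks the class, so we may assume $b\ge\sigma\sqrt{\log m}$. Since $r\le s$,
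$$\mathrm{FDP}\ge\frac V{V+s}\ge\frac{\min(V,r)}{2s}.$$
Hence $E\min(V,r)\le2sq\le r/8$. Lemma 3 gives an error of at least $\sigma\sqrt r\,2^L/12$.

On the other hand, $p\le4r(2m)^L$, so $s\log(ep/s)\le C_\delta\,rL^2$. The ratio of the error to $\sigma\sqrt{s\log(ep/s)}$ is thus at least $2^L/(12\sqrt{C_\delta}\,L)$. This exceeds $e^{c/q}$ for suitable $c$ and all small $q$. ∎

**Remark 7.** Without a constraint on false discoveries, the Lasso has error $O(\sigma\sqrt{s\log(ep/s)})$ on these designs (Bellec et al., 2018). The factor $e^{c/q}$ is therefore the cost of the constraint for convex penalties, and it remains however large the smallest effect is.

## 5 Discussion

In the Gaussian model, convexity does not prevent correct selection of prognostic and predictive biomarkers. Every design with a positive sparse eigenvalue has a norm that controls false discoveries. The cost is bias. To keep one biomarker out of the fit, the penalty must offset the shrinkage of the biomarkers correlated with it, and this requirement compounds along refitting paths. In the worst case, no redesign of a convex penalty can replace a second fit such as the one Ma et al. used.

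The results have the following limits.

- They concern squared-error loss and Gaussian noise. We prove nothing for logistic or Cox regression.
- Apart from Theorem 3, the penalty cannot depend on the response. Some restriction of this kind is necessary, since refitting a selected model is itself a response-dependent convex program.
- The guarantees are uniform over signals for a given design. They do not contradict support recovery for a fixed signal and a random design (Wainwright, 2009).
- We give no efficient algorithm for $\Omega_*$ or for the envelope in Lemma 4. Their fits obey (1.1) when they recover the true model, but need not do so otherwise.

It remains open whether the factor $e^{c/q}$ in Theorem 5 is of the right order, and whether the gap between the two bounds in Theorem 1 can be closed for every design.
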